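\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sg}{\widetilde{\nabla}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Design from Long-Range Dependent Samples\\ via Compositional Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many queuing designs are convex programs whose objective and constraints are non-linear functions of expectations. Thomdapu and Rajawat showed that $T$ independent samples give an optimality gap of $O(T^{-1/12})$ with no constraint violation, and the exponent was later raised to $1/4$. Network traffic, however, is far from independent. The variance of an average of $N$ samples often decays only as $N^{2H-2}$, where $H\in[1/2,1)$ is the Hurst parameter.

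This work replaces independence by such a variance--time bound and determines the attainable accuracy. If the bound holds for designs chosen from past samples, a one-pass algorithm attains the dimension-free gap $O(T^{H-1})$ for $H>1/2$, and $O(T^{-1/2}\log T)$ for $H=1/2$, with no constraint violation in expectation. The latter case includes independent samples. If the bound holds only for fixed designs, a randomized algorithm returns, with any prescribed confidence, a feasible design with gap $O(\sqrt{n+J}\,T^{H-1})$ for $n$ variables and $J$ constraints. This requires no mixing of any kind. Lower bounds show that the exponent $H-1$ is optimal, and that in the second setting the factor $\sqrt n$ is necessary up to $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}
Link capacities, transmit powers and admission rates are usually set from measurements of the traffic and channels that a system will face. The quantities that matter to its users, such as delay, effective capacity and blocking probability, are non-linear functions of averages of these measurements. Thomdapu and Rajawat \cite{TR} cast such design tasks as compositional stochastic programs with compositional constraints. Their main theorem \cite[Theorem 1]{TR} gives, from $T$ independent and identically distributed (i.i.d.) samples, an optimality gap of $O(T^{-1/12})$ with zero constraint violation, both understood in expectation.

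Measured traffic is strongly correlated over long time scales \cite{LTWW}. The standard summary of this dependence is the variance--time curve: an average of $N$ consecutive samples has variance of order $N^{2H-2}$. Evaluating a \emph{single} design from a trace of length $T$ therefore incurs an error of order $T^{H-1}$. We ask whether a design can be \emph{optimized} to the same accuracy. The difficulty is that each iterate depends on past samples, and hence is correlated with future ones. Small steps do not remove this correlation, because subgradients can be discontinuous.

We answer the question under the structural assumptions of \cite{TR}. In particular, the inner functions may be non-smooth, and only the composite functions need be convex.
\begin{enumerate}
\item If the variance--time bound holds for designs that depend on the past, a one-pass algorithm attains the rate $T^{H-1}$ in any dimension, with an extra factor $\log T$ when $H=1/2$ (Theorem \ref{t:online}).
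\item If the bound holds only for fixed designs, the rate $\sqrt{n+J}\,T^{H-1}$ is attainable from a stored trace (Theorem \ref{t:trace}). The future of the process may even be determined by its past.
\item No method improves on $T^{H-1}$ in the first setting, or on $\sqrt{n/\log n}\,T^{H-1}$ in the second (Theorem \ref{t:lower}). Thus the two settings differ in an essential way.
\end{enumerate}

After a review of earlier work, Sec.~\ref{s:prob} states the problem and gives examples of admissible processes. Sec.~\ref{s:alg} presents the algorithm and its guarantees, Sec.~\ref{s:lower} proves the lower bounds, and Sec.~\ref{s:conc} concludes. The lemmas are proved in the appendices.

\subsection{Related Work}
Stochastic compositional gradient descent and its $O(T^{-1/4})$ rate for non-smooth convex problems are due to Wang, Fang and Liu \cite{WFL}. Thomdapu, Harshvardhan and Rajawat \cite{THR} obtained this rate under compositional constraints with zero expected violation. It is the best published rate we know of under the assumptions of \cite{TR}. The rate $O(T^{-1/2})$ is known under more structure. Zhang and Lan \cite{ZL}, and Yang et al.\ \cite{YYZF} in the constrained case, assume that the layers are convex and suitably monotone. Jiang et al.\ \cite{J22} assume smooth layers and have no functional constraints. All these works use independent samples.

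For dependent samples without composition, ergodic mirror descent \cite{DAJJ} has error of order $\epsilon+\sqrt{t_{\rm mix}(\epsilon)/T}$. If the dependence at lag $k$ decays as $k^{-a}$, this gives $T^{-a/(2a+1)}$. Mini-batching is also known to help in this regime \cite{Ma}. For bounded samples, Theorem \ref{t:online} gives $T^{-a}$ when $a<1/2$ and $T^{-1/2}\log T$ when $a>1/2$. Markov samples were treated for compositional objectives in \cite{WL}, and for ordinary expectation constraints in \cite{KL}. Stochastic approximation with long-range dependent noise was analyzed asymptotically in \cite{AB}. We are not aware of earlier rates for compositional constraints under long-range dependence, or under a fixed-design variance bound alone.

Several of our tools are borrowed. The basic iteration is a stochastic saddle point method \cite{NJLS} with adaptive steps \cite{MS,DHS}, and the constraint tightening follows \cite{TR}. Theorem \ref{t:online} uses randomized multilevel Monte Carlo \cite{Giles,BG}. It was applied to nested expectations by Hu, Chen and He \cite{HCH}, and to Markov data with unknown mixing time by Dorfman and Levy \cite{DL}. The latter is the closest precursor of Theorem \ref{t:online}. Our choice of level probabilities removes the logarithmic losses for all $H>1/2$ at once. Theorem \ref{t:trace} adds Gaussian noise to keep the algorithm close in law to a run that never sees the data. This idea comes from adaptive data analysis \cite{BF,CLNRW}. The lower bounds use a two-point argument and a hidden linear piece in the style of \cite{NY}.

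\section{Problem Formulation and Examples}\label{s:prob}
\subsection{Problem Formulation}
Let $\X\subset\R^n$ be convex and compact. For a map $\psi(x,\zeta)$, write $\bar\psi(x)=\E\,\psi(x,\zeta)$. The problem of \cite{TR} is
\begin{equation}\label{P}
F^\star=\min_{x\in\X}\ F(x):=f(\bar g(x))\quad\text{s.t.}\quad Q(x):=q(\bar h(x))\le0, \tag{$\mathcal P$}
\end{equation}
where $g$ and $h$ are vector valued and $q$ has $J$ components. Let $\sg g$ and $\sg h$ denote generalized Jacobians in $x$, each with $n$ rows, and put $Q_{\max}=\max_jQ_j$. These Jacobians are measured in the Frobenius norm, and $\nabla q$ in the spectral norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The samples $\zeta_1,\zeta_2,\dots$ each have the unknown law of $\zeta$, but may be dependent. Define the block averages
\[
\psi_{s,N}(x)=\frac1N\sum_{t=s+1}^{s+N}\psi(x,\zeta_t).
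\]
For $\psi=g,\sg g,h,\sg h$, let $c_\psi$ be $V_g,C_g,V_h,C_h$ respectively. These are the single-sample moment bounds of Sec.~\ref{s:asm}. Given $H\in[1/2,1)$ and $\tau\ge1$, the variance--time bound is
\begin{equation}\label{vt}
\E\|\psi_{s,N}(x)-\bar\psi(x)\|^2\le\tau c_\psi N^{2H-2}\qquad\text{for all four maps and all } s\ge0,\ N\ge1.
\end{equation}
We use it in two forms, of which the second implies the first.
\begin{itemize}
\item[\textbf{V1}] (Fixed designs.) Inequality \eqref{vt} holds for every deterministic $x\in\X$.
\item[\textbf{V2}] (Predictable designs.) Inequality \eqref{vt} holds for every $x\in\X$ that is a measurable function of $\zeta_1,\dots,\zeta_s$.
\end{itemize}

\subsection{Examples of sample processes}
\subsubsection{Example 1: Independent or uncorrelated samples}
For i.i.d.\ samples, conditioning on $\zeta_1,\dots,\zeta_s$ gives V2 with $H=1/2$ and $\tau=1$. This is the setting of \cite{TR}. Pairwise independent samples satisfy V1 with the same parameters.

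\subsubsection{Example 2: Separable samples}
In the wired example of \cite{TR}, the entries of $g$ and $h$ are an arrival rate times a packet length or its square. More generally, let each entry be a finite sum $\sum_ia_i(x)b_i(\zeta)$ with Lipschitz $a_i$. The error in \eqref{vt} is then bounded, uniformly in $x$, by a multiple of the errors in the time averages of the $b_i(\zeta_t)$. Hence V2 follows from the ordinary variance--time curves of these finitely many sequences.

\subsubsection{Example 3: Markov and long-memory channels}
Let $\phi(k)$ be the supremum over $i$ of the $L^2$ norm of the total variation distance between the law of $\zeta$ and the conditional law of $\zeta_{i+k}$ given $\zeta_1,\dots,\zeta_i$. The next lemma is proved in Appendix \ref{a:mix} by the dyadic argument of Peligrad and Utev \cite{PU}.

\begin{lemma}\label{l:mix}
Suppose that $\|\psi-\bar\psi\|\le B$ everywhere and that $x$ is a function of $\zeta_1,\dots,\zeta_s$. Then
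\[
\big(\E\|\psi_{s,N}(x)-\bar\psi(x)\|^2\big)^{1/2}\le\frac{CB}{\sqrt N}\Big(1+\sum_{k=1}^N\frac{\phi(k)}{\sqrt k}\Big).
\]
\end{lemma}

Thus, for bounded samples, a uniformly ergodic Markov chain satisfies V2 with $H=1/2$ and $\tau=O(t_{\rm mix})$. If $\phi(k)=O(k^{-a})$ with $a>0$ and $a\ne1/2$, then V2 holds with $H=\max\{1/2,1-a\}$.

For instance, let $\zeta_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$ be a unit-variance Gaussian linear process with $c_j=O(j^{H-3/2})$ and $H>1/2$. Given the innovations up to time $i$, the law of $\zeta_{i+k}$ is $\mathcal N(m,1-v)$, where $\E m^2=v=O(k^{2H-2})$. Its distance from $\mathcal N(0,1)$ is at most $C(|m|+v)$. By Jensen's inequality $\phi(k)=O(k^{H-1})$, so V2 holds with the Hurst parameter of the process.

\section{Saddle Point Method for Dependent Samples}\label{s:alg}
\subsection{Assumptions}\label{s:asm}
We keep the assumptions of \cite{TR} other than independence.
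\begin{itemize}
\item[\textbf{A1}] The maps $g,h$ are continuous in $x$, and $g,h,\sg g,\sg h$ are jointly measurable. For each $x\in\X$, the vectors $\nabla F(x):=\E[\sg g(x,\zeta)]\nabla f(\bar g(x))$ and $\nabla Q_j(x):=\E[\sg h(x,\zeta)]\nabla q_j(\bar h(x))$ are subgradients of $F$ and $Q_j$ on $\X$.
\item[\textbf{A2}] The functions $F,Q_1,\dots,Q_J$ are convex, the squared diameter of $\X$ is at most $D_x$, and $Q_{\max}(\tilde x)\le-\sigma<0$ for some $\tilde x\in\X$.
\item[\textbf{A3}] For all $x\in\X$, $\E\|\sg g\|^2\le C_g$, $\E\|g-\bar g\|^2\le V_g$, $\E\|\sg h\|^2\le C_h$ and $\E\|h-\bar h\|^2\le V_h$.
\item[\textbf{A4}] The gradients $\nabla f$ and $\nabla q$ are Lipschitz with constants $L_f$ and $L_q$, and satisfy $\|\nabla f\|^2\le C_f$ and $\|\nabla q\|^2\le C_q$.
\end{itemize}
Put $S_g^2=2(V_g+C_gD_x)$, $S_h^2=2(V_h+C_hD_x)$, and
\[
K_F=\sqrt{C_f}\,S_g+L_fS_g^2,\qquad K_Q=\sqrt{C_q}\,S_h+L_qS_h^2 .
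\]
We may take these constants to be positive. Decreasing $\sigma$ if necessary, we assume $\sigma\le K_Q$. The algorithm is given the constants in A2--A4, including $\sigma$, but not the point $\tilde x$.

The theorems are stated in the original units. The algorithm and its analysis use \emph{normalized units}. Divide $x$ by $\sqrt{D_x}$, stack $v=(g/S_g,h/S_h)$, and regard $f/K_F$ and $q/K_Q$ as functions of the stacked argument, again called $f$ and $q$. Divide $\sigma$, and the parameter $\gamma$ below, by $K_Q$. With $G(x)=\E\,\sg v(x,\zeta)$, we then have
\begin{equation}\label{norm}
\operatorname{diam}\X\le1,\quad\sigma\le1,\quad\|G\|\le1,\quad\|\nabla f\|\le1,\quad\|\nabla q\|\le1,
\end{equation}
and $\nabla f,\nabla q$ are $1$-Lipschitz. In particular, $F$ is $1$-Lipschitz. Inequality \eqref{vt} gives
\begin{equation}\label{vtn}
\E\,e_{s,N}(x)^2\le\tau N^{2H-2},\qquad e_{s,N}(x)^2:=\|v_{s,N}(x)-\bar v(x)\|^2+\|(\sg v)_{s,N}(x)-G(x)\|^2 .
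\end{equation}

\subsection{Proposed Algorithm}
Fix a tightening parameter $\gamma\in[0,\sigma/2]$ and put $\kappa=\sigma/4$. Let $\Lambda=\{\lambda\in\R^J_+:\sum_j\lambda_j\le1\}$ and $\W=\X\times\Lambda$, so that $\operatorname{diam}\W\le\sqrt3$. For $w=(x,\lambda)\in\W$, define
\[
\mathcal L(x,\lambda)=\kappa F(x)+\ip{\lambda}{Q(x)+\gamma\one},\qquad\pi_\lambda(z)=\kappa\nabla f(z)+\nabla q(z)\lambda .
\]
The descent--ascent direction of $\mathcal L$ and its estimate from a block of samples are
\begin{align*}
M(w)&=\big(G(x)\,\pi_\lambda(\bar v(x)),\ -q(\bar v(x))-\gamma\one\big),\\
M_{s,N}(w)&=\big((\sg v)_{s,N}(x)\,\pi_\lambda(v_{s,N}(x)),\ -q(v_{s,N}(x))-\gamma\one\big).
\end{align*}
The map $\pi_\lambda$ is bounded by $5/4$ and is $(5/4)$-Lipschitz. The first components therefore differ by at most $\frac54(\|(\sg v)_{s,N}-G\|+\|v_{s,N}-\bar v\|)$, and the second by at most $\|v_{s,N}-\bar v\|$. Hence, for every $\lambda\in\Lambda$,
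\begin{equation}\label{plug}
\|M_{s,N}(w)-M(w)\|^2\le5\,e_{s,N}(x)^2 .
\end{equation}

\begin{algorithm}
\caption{Compositional saddle point method for dependent samples}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any $x_1\in\X$, and one of the two rules below. Set $w_1=(x_1,0)$.
\FOR{$i=1,\dots,I$}
\STATE Form the direction $d_i$ at $w_i=(x_i,\lambda_i)$ by the chosen rule.
\STATE Set $\eta_i=\big(1+\sum_{j\le i}\|d_j-d_1\|^2\big)^{-1/2}$ and $w_{i+1}=\Pi_{\W}(w_i-\eta_id_i)$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=\frac1I\sum_{i=1}^Ix_i$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg}, in which $\Pi_\W$ is the Euclidean projection, is run with one of two rules.

\emph{Online rule.} For $T\ge5$, let $I=\lfloor T/5\rfloor$, $L=\lfloor\log_2T\rfloor$, and
\begin{equation}\label{levels}
p_\ell=2^{-\ell-1}\Big(\frac1L+\frac1{(L-\ell+1)^2}\Big)\quad(1\le\ell\le L),\qquad p_0=1-\sum_{\ell=1}^Lp_\ell .
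\end{equation}
Before seeing any sample, draw levels $\ell_1,\dots,\ell_I$ independently from $(p_\ell)$. Redraw the whole list until $\sum_i2^{\ell_i}\le T$. With $s_i=\sum_{j<i}2^{\ell_j}$, set
\begin{equation}\label{online}
d_i=M_{s_i,1}(w_i)+\frac{M_{s_i,2^{\ell_i}}(w_i)-M_{s_i,2^{\ell_i-1}}(w_i)}{p_{\ell_i}},
\end{equation}
where the fraction is omitted if $\ell_i=0$. At most $T$ samples are read, in order, and each is used at one design only. This rule does not depend on $H$ or $\tau$.

\emph{Trace rule.} Given $\delta\in(0,1)$, put
\begin{equation}\label{par}
\rho=\sqrt\tau\,T^{H-1},\quad I=\lceil\rho^{-2}\rceil,\quad p=\frac\delta{16},\quad r=\log\frac1p,\quad B=\frac{5I\rho^2}{p},\quad\mu^2=\frac{rB}2 .
\end{equation}
With independent standard Gaussian vectors $Z_i\in\R^{n+J}$, set
\begin{equation}\label{trace}
d_i=M_{0,T}(w_i)+\mu Z_i .
\end{equation}
Here every iteration reuses the whole trace. The added noise keeps the iterates from finding the rare designs at which the trace is misleading.

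\subsection{Performance Analysis}
The analysis runs through the residual
\[
R=\max_{w\in\W}\frac1I\sum_{i=1}^I\ip{M(w_i)}{w_i-w}.
\]
We first show that $R$ controls both the optimality gap and the constraint violation. We then bound $R$ by the errors in the directions, and finally estimate these errors for each rule. The first two steps hold on every sample path. They are proved in Appendices \ref{a:gap} and \ref{a:res}.

\begin{lemma}\label{l:gap}
Under A1--A4, $R\ge0$, and in the original units
\[
F(\hat x)-F^\star\le\frac{K_F}\sigma(4K_QR+\gamma),\qquad Q_{\max}(\hat x)\le2K_QR-\gamma .
\]
\end{lemma}

\begin{lemma}\label{l:res}
Under A1--A4, for any decomposition $d_i=M(w_i)+b_i+\xi_i$, and with $\varepsilon_i=\|b_i+\xi_i\|$,
\begin{align}
R\le{}&\frac1{\sqrt I}\Big[17+5\varepsilon_1+3\Big(\frac1I\sum_i\varepsilon_i^2\Big)^{1/2}\Big]\nonumber\\
&+\frac1I\Big[2\sum_i\|b_i\|+2\Big\|\sum_i\xi_i\Big\|+\Big|\sum_i\ip{\xi_i}{w_i-w_1}\Big|\Big].\label{res}
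\end{align}
\end{lemma}

We can now state the first main result. Let $a_H=\min\{\log_2T,\,(2H-1)^{-3/2}\}$, with $a_{1/2}=\log_2T$.

\begin{theorem}\label{t:online}
Assume A1--A4 and V2, and let $0\le\gamma\le\sigma/2$. There is an absolute constant $C$ such that, with
\[
\omega=C\,a_H\sqrt\tau\,T^{H-1},
\]
Algorithm \ref{alg} with the online rule satisfies
\begin{equation}\label{main}
\E F(\hat x)-F^\star\le\frac{K_F}\sigma(4K_Q\omega+\gamma),\qquad\E\,Q_{\max}(\hat x)\le2K_Q\omega-\gamma .
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, both bounds hold without the expectations when $\omega$ is replaced by $\omega/\sqrt\delta$.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{l:gap} and Markov's inequality, it suffices to show that $\E R^2\le\omega^2$.

We first remove the redrawing. By \eqref{levels}, a level has $\E2^\ell\le1+\frac12(1+\pi^2/6)<5/2$. A list of independent levels is therefore accepted with probability at least $1/2$. Consider the run that keeps the first list and reads as much of the infinite stream as it needs. The actual run has the law of this run conditioned on acceptance, and the conditioning at most doubles $\E R^2$. So we may assume that the levels are i.i.d.\ and independent of the stream.

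Let $\mathcal G_i$ be generated by the \emph{entire} stream and by $\ell_1,\dots,\ell_i$. Then $w_i$ and $s_i$ are $\mathcal G_{i-1}$-measurable. Averaging \eqref{online} over $\ell_i$ gives a telescoping sum, so $\E[d_i\mid\mathcal G_{i-1}]=M_{s_i,2^L}(w_i)$. Put
\[
b_i=M_{s_i,2^L}(w_i)-M(w_i),\qquad\xi_i=d_i-M_{s_i,2^L}(w_i).
\]
The $\xi_i$ are martingale differences, whatever the dependence in the stream.

Next, condition on $\ell_1,\dots,\ell_{i-1}$ alone. The law of the stream is unchanged, $s_i$ is a constant, and $x_i$ is a function of $\zeta_1,\dots,\zeta_{s_i}$. Hence V2, \eqref{vtn} and \eqref{plug} give
\[
\E\|M_{s_i,2^\ell}(w_i)-M(w_i)\|^2\le5\tau2^{\ell(2H-2)},\qquad0\le\ell\le L .
\]
Since $2^L\ge T/2$, we get $\E\|b_i\|^2\le\beta^2:=10\tau T^{2H-2}$. The numerator in \eqref{online} at a fixed level $\ell$ has second moment at most $30\tau2^{\ell(2H-2)}$. The first term of \eqref{online} is $\mathcal G_{i-1}$-measurable, so
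\[
\E\|\xi_i\|^2\le\sum_{\ell=1}^L\frac{30\tau2^{\ell(2H-2)}}{p_\ell}\le60\tau T^{2H-1}\sum_{j=0}^{L-1}2^{-j(2H-1)}\min\{L,(j+1)^2\}.
\]
The last sum is at most $L^2$. For $H>1/2$ it is also at most $2(1-2^{1-2H})^{-3}\le16(2H-1)^{-3}$. Thus $\E\|\xi_i\|^2\le\nu^2:=960\,\tau a_H^2T^{2H-1}$.

By orthogonality, the two martingale sums in \eqref{res} have $L^2$ norms at most $\nu\sqrt I$ and $\nu\sqrt{3I}$. Minkowski's inequality in \eqref{res} now yields
\[
(\E R^2)^{1/2}\le10\beta+\frac{17+12\nu}{\sqrt I}.
\]
As $I\ge T/10$ and $a_H\sqrt\tau\,T^{H-1}\ge T^{-1/2}$, this is at most $Ca_H\sqrt\tau\,T^{H-1}$.
\end{IEEEproof}

Once $T$ is large enough that $2K_Q\omega\le\sigma/2$, the choice $\gamma=2K_Q\omega$ gives
\[
\E\,Q_{\max}(\hat x)\le0,\qquad\E F(\hat x)-F^\star\le6K_FK_Q\,\omega/\sigma .
\]
For i.i.d.\ samples this is $O(T^{-1/2}\log T)$, compared with $O(T^{-1/12})$ in \cite{TR} and $O(T^{-1/4})$ in \cite{THR}. With $\gamma=0$, the gap and the violation are both $O(\omega)$, and neither $H$ nor $\tau$ has to be known.

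Under V1 the preceding proof fails, because \eqref{vt} cannot be applied at an iterate that depends on the samples. The second main result overcomes this by a change of measure.

\begin{theorem}\label{t:trace}
Assume A1--A4 and V1, and let $0\le\gamma\le\sigma/2$ and $\delta\in(0,1)$. There is an absolute constant $C$ such that, with
\[
\omega'=C\log(2/\delta)\sqrt{\frac{(n+J)\,\tau}\delta}\;T^{H-1},
\]
Algorithm \ref{alg} with the trace rule satisfies, with probability at least $1-\delta$,
\[
F(\hat x)-F^\star\le\frac{K_F}\sigma(4K_Q\omega'+\gamma),\qquad Q_{\max}(\hat x)\le2K_Q\omega'-\gamma .
\]
In particular, if $\gamma=2K_Q\omega'\le\sigma/2$, then with this probability $\hat x$ is feasible and its gap is at most $6K_FK_Q\,\omega'/\sigma$.
\end{theorem}

\begin{IEEEproof}
Work on the space of outcomes $(\zeta_1,\dots,\zeta_T,d_1,\dots,d_I)$. The iterate $w_i$ is a fixed function of $d_1,\dots,d_{i-1}$. With the parameters in \eqref{par}, define
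\[
\Delta_i=M_{0,T}(w_i)-M(w_i),\qquad
\Delta_i'=\begin{cases}\Delta_i&\text{if }\sum_{j\le i}\|\Delta_j\|^2\le B,\\0&\text{otherwise.}\end{cases}
\]
Both are determined by the trace and $d_1,\dots,d_{i-1}$, and $\sum_i\|\Delta_i'\|^2\le B$ always.

Consider three laws $\Pp$, $\Pp_1$ and $\Pp_0$. Under each, the trace has its true law. Given the trace and the earlier directions, $d_i$ is Gaussian with covariance $\mu^2$ times the identity. Its mean is $M(w_i)+\Delta_i$ under $\Pp$, $M(w_i)+\Delta_i'$ under $\Pp_1$, and $M(w_i)$ under $\Pp_0$. The algorithm has law $\Pp$. Let
\[
\mathcal E=\Big\{\sum_i\|\Delta_i\|^2\le B\Big\}\cap\{R\le\omega'\}.
\]
The densities of $\Pp$ and $\Pp_1$ with respect to $\Pp_0$ agree on $\mathcal E$, so $\Pp(\mathcal E)=\Pp_1(\mathcal E)$. By Lemma \ref{l:gap}, it suffices to show that $\Pp_1(\mathcal E^c)\le\delta$.

Under $\Pp_0$ the iterates are independent of the trace. Hence V1 applies to them, and \eqref{plug} gives $\E_0\|\Delta_i\|^2\le5\rho^2$. By Markov's inequality, $\Pp_0(\sum_i\|\Delta_i\|^2>B)\le p$.

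Also under $\Pp_0$, the vectors $Z_i'=(d_i-M(w_i))/\mu$ are independent standard Gaussians. Apply Lemma \ref{l:res} with $b_i=0$ and $\xi_i=\mu Z_i'$. Each of
\[
\|Z_1'\|,\qquad\Big(\frac1I\sum_i\|Z_i'\|^2\Big)^{1/2},\qquad\frac1{\sqrt I}\Big\|\sum_iZ_i'\Big\|
\]
is a $1$-Lipschitz function of $(Z_i')$ with mean at most $\sqrt{n+J}$. By Gaussian concentration, each exceeds $\sqrt{n+J}+2\sqrt r$ with probability at most $e^{-2r}=p^2$. The sum $I^{-1/2}\sum_i\ip{Z_i'}{w_i-w_1}$ is sub-Gaussian with variance proxy $3$, so its modulus exceeds $\sqrt{12r}$ with probability at most $2p^2$. Outside an event of probability $5p^2\le p$, we therefore have
\[
R\le\frac{C\big(1+\mu\sqrt{(n+J)r}\big)}{\sqrt I}\le C\rho\,r\sqrt{\frac{n+J}p}\le\omega',
\]
provided that the constant in $\omega'$ is large enough. Thus $\Pp_0(\mathcal E^c)\le2p$.

It remains to pass to $\Pp_1$, whose density with respect to $\Pp_0$ is
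\[
Y=\exp\sum_i\Big(\frac{\ip{\Delta_i'}{Z_i'}}\mu-\frac{\|\Delta_i'\|^2}{2\mu^2}\Big).
\]
The same expression with $r\Delta_i'$ in place of $\Delta_i'$ has $\Pp_0$-mean one. Since $\sum_i\|\Delta_i'\|^2\le B$, it follows that $\E_0Y^r\le\exp(r(r-1)B/(2\mu^2))\le e^r$. H\"older's inequality and $p^{-1/r}=e$ give
\[
\Pp_1(\mathcal E^c)\le(\E_0Y^r)^{1/r}(2p)^{1-1/r}\le2e^2p\le\delta,
\]
as required.
\end{IEEEproof}

The proof uses V1 only for $s=0$ and $N=T$. Theorem \ref{t:trace} therefore holds for \emph{any} joint law of the trace, with $\sqrt\tau\,T^{H-1}$ replaced by any $\rho>0$ such that $\sup_x\E\,e_{0,T}(x)^2\le\rho^2$. Table \ref{tab} collects the rates.

\begin{table}[ht]
\centering
\caption{Order of the optimality gap with zero violation (in expectation or at fixed confidence)}\label{tab}
\begin{tabular}{|l|l|l|l|}\hline
Samples & Result & Upper bound & Lower bound (Theorem \ref{t:lower})\\\hline
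i.i.d. & \cite{TR} & $T^{-1/12}$ & \\\hline
i.i.d. & \cite{THR} & $T^{-1/4}$ & \\\hline
V2, $H=1/2$ (includes i.i.d.) & Theorem \ref{t:online} & $T^{-1/2}\log T$ & $T^{-1/2}$\\\hline
V2, $H>1/2$ & Theorem \ref{t:online} & $T^{H-1}$ & $T^{H-1}$\\\hline
V1, $H\ge1/2$, fixed confidence & Theorem \ref{t:trace} & $\sqrt{n+J}\,T^{H-1}$ & $\sqrt{n/\log n}\,T^{H-1}$\\\hline
\end{tabular}
\end{table}

\section{Lower Bounds}\label{s:lower}
In this section an estimator may know $\X,f,g,q,h$, observe $\zeta_1,\dots,\zeta_T$, and use randomness and unlimited computation. Only the law of the process is hidden.

\begin{theorem}\label{t:lower}
There are absolute constants $c$ and $n_0$ for which the following holds. Let $H\in[1/2,1)$, $\tau\ge1$, $T\ge1$, $\sigma\in(0,1]$ and $\delta\in(0,1/16]$. Consider either
\begin{itemize}
\item[(a)] condition V2, with $n=2$ and $\vartheta=1$; or
\item[(b)] condition V1, with $n\ge n_0$ and $\vartheta=\sqrt{n/\log n}$.
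\end{itemize}
There are $\X,f,g,q,h$ with $J=1$, and a family of stationary processes, that satisfy this condition and A1--A4, with Slater margin $\sigma$ and all other constants in A2--A4 absolute. For every estimator $\hat x$, there is a process in the family under which, with probability at least $2\delta$, either $\hat x$ is infeasible or
\[
F(\hat x)-F^\star\ge\frac c\sigma\min\Big\{1,\ \vartheta\sqrt{\frac\tau\delta}\;T^{H-1}\Big\}.
\]
\end{theorem}

For fixed $H>1/2$, part (a) matches Theorem \ref{t:online} in $T$, $\tau$, $\sigma$ and $\delta$ at once. For $J\le n$, part (b) matches Theorem \ref{t:trace} up to a factor of order $\sqrt{\log n}\,\log(2/\delta)$. It also shows that V1 admits no dimension-free rate at all.

Both parts use two convex functions $\varphi_+,\varphi_-$ whose minimizers are far apart, together with a function $\varphi_0$ that can pass for either. For part (a), take
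\[
\varphi_\pm=(1\pm y)/4,\qquad\varphi_0=1/4,\qquad y\in[-1,1].
\]
For part (b), add a variable $z$ in the unit ball of $\R^{n-2}$. Let $\alpha=64\sqrt{\log(n-3)/(n-3)}$, and choose $n_0$ so that $\alpha<1/8$ for $n\ge n_0$. Put $\epsilon=(1-\cos\alpha)/16$. For unit vectors $\theta_+,\theta_-$ at angle $\alpha$, define
\begin{gather*}
\varphi_\pm=\max\Big\{\frac34-\ip{\theta_\pm}z,\ \frac{1\pm y}4\Big\},\qquad\varphi_0=\varrho\,\varphi_++(1-\varrho)\varphi_-,\\
\varrho=\Pi_{[0,1]}\Big(\frac12+\frac{\ip{\theta_+-\theta_-}z}{2\epsilon}\Big).
\end{gather*}
These functions are smooth outside finitely many hyperplanes. Define $\sg$ at any point as the limit of the gradient after the displacement $(t,t^2,t^3,\dots)$, as $t\downarrow0$. This operation is linear, and it gives subgradients of $\varphi_\pm$. The next lemma, proved in Appendix \ref{a:blend}, says that at any fixed point $\varphi_0$ is close in mean square to whichever of $\varphi_\pm$ is held fixed.

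\begin{lemma}\label{l:blend}
Fix a sign $b$ and the vector $\theta_b$. Let $\theta_{-b}$ be uniform among the unit vectors at angle $\alpha$ from $\theta_b$. Then, at every fixed $(z,y)$,
\[
\E\big[|\varphi_0-\varphi_b|^2+\|\sg\varphi_0-\sg\varphi_b\|^2\big]\le(70\alpha)^2 .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{t:lower}]
Let $\Delta=1$ in part (a) and $\Delta=70\alpha$ in part (b). In part (a), ignore every mention of $z$ and $\theta$. Put
\[
p=8\delta,\qquad A=\min\Big\{1,\ \frac{\sqrt\tau\,T^{H-1}}{2\Delta\sqrt p}\Big\}.
\]

\emph{The processes.} The family is indexed by $b\in\{\pm1\}$ and a unit vector $\theta$. Divide time into blocks of length $2T$, with a uniformly random offset. Independently for each block, set $\theta_b=\theta$ and draw $\theta_{-b}$ as in Lemma \ref{l:blend}. Also draw an independent $\chi$ that equals $1$ or $-1$ with probability $p$ each, and $0$ otherwise. Throughout the block, let $\zeta_t=(\theta_+,\theta_-,b(1-\chi))$. This process is stationary.

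\emph{The problem.} Let $x=(z,y,u)$ with $u\in[0,1]$. Let $f$ and $q$ be the identity, and set
\[
g(x,\zeta)=-u,\qquad h(x,\zeta)=A\big[\varphi_b+\chi(\varphi_0-\varphi_b)\big]+\sigma(u-1).
\]
This is a fixed function of $(x,\zeta)$. Indeed, the bracket equals $\varphi_0$ when $\chi=1$, and otherwise $b$ and $\chi$ can be read from $\zeta$. Since $\E\chi=0$, we have $F=-u$ and $Q=A\varphi_b+\sigma(u-1)$, both convex. As $\min\varphi_b=0$, the Slater margin is $\sigma$ and $F^\star=-1$. Moreover, $\varphi_b\ge(1+by)/4$, so
\begin{equation}\label{wrong}
Q(x)\le0\ \text{ and }\ by\ge0\quad\Longrightarrow\quad F(x)-F^\star=1-u\ge\frac A{4\sigma}.
\end{equation}

\emph{The variance--time bound.} At a fixed $x$, the pair $(h,\sg h)$ has variance at most $2pA^2\Delta^2$. So A1--A4 hold with absolute constants, and we take $V_h,C_h\ge1$. Given the offset, different blocks have independent centered errors. An average of $N$ consecutive samples therefore has variance at most
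\[
2pA^2\Delta^2\min\{1,2T/N\}\le2pA^2\Delta^2(2T/N)^{2-2H}\le\tau N^{2H-2}.
\]
This is V1. In part (a), the error of the average is at most $A$ times the modulus of the average of $\chi$, simultaneously for all $x$. The same calculation then gives V2.

\emph{Indistinguishability.} Draw $b$ and $\theta$ independently and uniformly. Let $\mathcal E$ be the event that the first $T$ samples lie in one block and that this block has $\chi=1$. It has probability at least $p/2$ and is independent of $b$ and of the pair $(\theta_+,\theta_-)$ of that block. This pair is uniform among pairs at angle $\alpha$, whatever the value of $b$. Given $\mathcal E$, the observations are thus independent of $b$, and the coordinate $\hat y$ of the estimator satisfies $b\hat y\ge0$ with probability at least $1/2$. Hence $\Pp(b\hat y\ge0)\ge p/4=2\delta$ on average over $(b,\theta)$, and so for some $(b,\theta)$. The claim follows from \eqref{wrong}.
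\end{IEEEproof}

\section{Conclusion}\label{s:conc}
The independence assumption in constrained compositional design can be replaced by a variance--time bound. If the bound holds for predictable designs, one pass over the samples achieves the rate $T^{H-1}$, which is optimal for $H>1/2$. If it holds only for fixed designs, the same exponent is attainable, and the price is essentially the square root of the dimension. Two logarithmic gaps remain open at fixed confidence: the factor $\log T$ under V2 with $H=1/2$, and the factor $\sqrt{\log n}$ under V1. The results are theoretical, and the absolute constants have not been optimized.

\appendices
\section{Proof of Lemma \ref{l:mix}}\label{a:mix}
Put $Y_t=\psi(x,\zeta_t)-\bar\psi(x)$. For $i\ge s$, the design $x$ is a function of $\zeta_1,\dots,\zeta_i$. Hence the conditional mean of $Y_{i+k}$ given these samples has $L^2$ norm at most $2B\phi(k)$.

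Let $u_\ell$ be the supremum over $i\ge s$ of the $L^2$ norm of $\sum_{t=i+1}^{i+2^\ell}Y_t$, and let $m_\ell=B\sum_{k\le2^\ell}\phi(k)$. Split a sum of length $2^{\ell+1}$ into halves. In the cross term, condition on all samples up to the end of the first half. This gives
\[
u_{\ell+1}^2\le2u_\ell^2+4u_\ell m_\ell\le2(u_\ell+m_\ell)^2 .
\]
Since $u_0\le B$, induction yields
\[
2^{-\ell/2}u_\ell\le B+\sum_{j<\ell}2^{-j/2}m_j\le B\Big(1+4\sum_{k\le2^\ell}\frac{\phi(k)}{\sqrt k}\Big).
\]
For general $N$, split the block according to the binary expansion of $N$, and use $\sum_{2^\ell\le N}2^{\ell/2}\le4\sqrt N$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:gap}}\label{a:gap}
We use normalized units. Let $x^\star$ solve \eqref{P}. As in \cite{TR}, let $x^\gamma$ minimize $F$ over $\X$ subject to $Q_{\max}\le-\gamma$. The point $(1-\gamma/\sigma)x^\star+(\gamma/\sigma)\tilde x$ satisfies this constraint, so
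\begin{equation}\label{pert}
F(x^\gamma)\le F^\star+\gamma/\sigma .
\end{equation}
The function $\mathcal L$ is convex in $x$ and affine in $\lambda$. Hence, for $w=(x^\gamma,\lambda)$,
\[
\ip{M(w_i)}{w_i-w}\ge\mathcal L(x_i,\lambda)-\mathcal L(x^\gamma,\lambda_i)\ge\mathcal L(x_i,\lambda)-\kappa F(x^\gamma).
\]
Average over $i$, apply Jensen's inequality, and maximize over $\lambda\in\Lambda$. With $V=\max\{Q_{\max}(\hat x)+\gamma,0\}$, this gives
\begin{equation}\label{pen}
\kappa\big(F(\hat x)-F(x^\gamma)\big)+V\le R .
\end{equation}
By \eqref{pert} and \eqref{pen}, $F(\hat x)-F^\star\le(4R+\gamma)/\sigma$.

Next, let $t=V/(V+\sigma-\gamma)\le2V/\sigma$. By convexity, the point $(1-t)\hat x+t\tilde x$ satisfies $Q_{\max}\le-\gamma$. Hence $F(x^\gamma)\le F(\hat x)+2V/\sigma$. Substituting in \eqref{pen} gives $V/2\le R$. Thus $R\ge0$ and $Q_{\max}(\hat x)\le2R-\gamma$. Returning to the original units proves the lemma. \hfill$\blacksquare$

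\section{Proof of Lemma \ref{l:res}}\label{a:res}
Let $M^\circ=(0,-Q(\tilde x)-\gamma\one)$. Each $Q_j$ is convex and Lipschitz, so its increment along a segment is the integral of any selection of its subgradients. With $x(t)=\tilde x+t(x-\tilde x)$,
\[
Q(x)-Q(\tilde x)=\int_0^1\nabla q(\bar v(x(t)))^\top G(x(t))^\top(x-\tilde x)\,dt .
\]
By \eqref{norm}, this vector has norm at most $1$. Therefore $\|M(w)-M^\circ\|^2\le(5/4)^2+1<4$, and
\begin{equation}\label{dc}
\|d_i-M^\circ\|\le2+\varepsilon_i .
\end{equation}

Fix $w\in\W$. The optimality condition of the projection and Young's inequality give, respectively,
\begin{align*}
\ip{d_i}{w_{i+1}-w}&\le\frac{\|w_i-w\|^2-\|w_{i+1}-w\|^2-\|w_i-w_{i+1}\|^2}{2\eta_i},\\
\ip{d_i}{w_i-w_{i+1}}&\le\ip{d_1}{w_i-w_{i+1}}+\frac{\eta_i}2\|d_i-d_1\|^2+\frac{\|w_i-w_{i+1}\|^2}{2\eta_i}.
\end{align*}
Put $U=1/\eta_I$ and $\eta_0=1$. The steps are non-increasing, and $\eta_i\|d_i-d_1\|^2\le2(\eta_i^{-1}-\eta_{i-1}^{-1})$. Add the two inequalities, sum over $i$, and use $\operatorname{diam}\W\le\sqrt3$ to obtain
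\[
\sum_i\ip{d_i}{w_i-w}\le\tfrac32U+U+\ip{d_1}{w_1-w_{I+1}} .
\]
Since $\lambda_1=0$ and $\gamma\le\sigma$, we have $\ip{M^\circ}{w_1-w_{I+1}}=\ip{Q(\tilde x)+\gamma\one}{\lambda_{I+1}}\le0$. By \eqref{dc}, the last term in the display is then at most $2(2+\varepsilon_1)$. Again by \eqref{dc}, $U\le1+\sqrt I(4+\varepsilon_1)+(\sum_i\varepsilon_i^2)^{1/2}$. Hence
\[
\sum_i\ip{d_i}{w_i-w}\le\sqrt I\Big[17+5\varepsilon_1+3\Big(\frac1I\sum_i\varepsilon_i^2\Big)^{1/2}\Big].
\]
Finally, write
\[
\ip{M(w_i)}{w_i-w}=\ip{d_i}{w_i-w}-\ip{b_i}{w_i-w}-\ip{\xi_i}{w_1-w}-\ip{\xi_i}{w_i-w_1}.
\]
Sum over $i$ and apply the Cauchy--Schwarz inequality to the second and third terms. The resulting bound does not depend on $w$, which proves \eqref{res}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:blend}}\label{a:blend}
By symmetry, take $b=+$. Write $\theta_-=\theta_+\cos\alpha+\theta'\sin\alpha$, where $\theta'$ is uniform on the unit sphere of the $(n-3)$-dimensional space $\theta_+^\perp$. Put $t=\ip{\theta_+}z$ and
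\[
D=\ip{\theta_+-\theta_-}z=t(1-\cos\alpha)-\ip{\theta'}z\sin\alpha .
\]
Note that $\|\theta_+-\theta_-\|\le\alpha$ and $\varphi_0-\varphi_+=(1-\varrho)(\varphi_--\varphi_+)$.

Suppose first that $t<1/8$. Then $\ip{\theta_\pm}z<1/4$, so both maxima are attained by their first terms near $(z,y)$. There, $\varphi_0-\varphi_+=(1-\varrho)D$, which has modulus at most $\alpha$ at $(z,y)$. The gradient of $\varrho$ has norm at most $\alpha/(2\epsilon)$ and vanishes when $|D|>\epsilon$. So the gradient of $(1-\varrho)D$ has norm at most $3\alpha/2$. The claim holds in this case for every $\theta'$.

Suppose now that $t\ge1/8$, so that $D\ge2\epsilon-\ip{\theta'}z\sin\alpha$. If $D>\epsilon$, then $\varrho=1$ near $z$ and both errors vanish. Otherwise,
\[
\ip{\theta'}z\ge\frac\epsilon{\sin\alpha}=\frac{\tan(\alpha/2)}{16}\ge\frac\alpha{32}.
\]
A uniform unit vector in $\R^k$ has inner product at least $a\in[0,1)$ with a given unit vector with probability at most $e^{-ka^2/2}$ \cite[Lemma 2.2]{Ball}. The displayed event therefore has probability at most
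\[
e^{-(n-3)\alpha^2/2048}=(n-3)^{-2}\le\alpha^4 .
\]
On this event we use crude bounds. The functions $\varphi_\pm$ are $1$-Lipschitz with values in $[0,2]$, and $\epsilon\ge\alpha^2/64$. So the value error is at most $2$, and the gradient error is at most $2+\alpha/\epsilon\le65/\alpha$. The expectation is thus at most $\alpha^4(4+65^2/\alpha^2)\le(70\alpha)^2$. \hfill$\blacksquare$

\end{document}
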